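# Which Solution Does Inertia Select in the Deep Inverse Prior? A Critical Value of the Hessian Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide Deep Inverse Prior trained with viscous and Hessian-driven damping is known to fit the observations. We ask which of the many consistent signals it returns. In the lazy regime, the reconstruction keeps a random component in the kernel of the forward operator, inherited from the initialization. We show that this changes when the viscous damping is of order $1/k$, where $k$ is the width, and we compute the trained two-layer network in closed form. For the softplus activation, the Hessian damping has a critical value that depends only on the singular values of the operator. Below it, reducing the viscous damping erases the random component and selects the minimum-norm solution. Above it, the same operation amplifies this component without bound. A different initial velocity removes the second phase. We also prove minimum-norm selection for Nesterov's algorithm with a fixed step size and momentum close to one.

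**Keywords:** Deep Inverse Prior, implicit regularization, Hessian damping, momentum, minimum-norm solution, phase transition.

## 1 Introduction

### 1.1 Motivation

We wish to recover $\bar x\in\mathbb R^n$ from $y=A\bar x+\text{noise}$, where $A\in\mathbb R^{m\times n}$ has rank $m<n$. The signals consistent with $y$ form the affine space $A^+y+\ker A$, and the choice among them is left to the reconstruction method.

The Deep Inverse Prior (DIP) [3] makes this choice by fitting an untrained network to $y$. Buskulic, Fadili and Quéau [1] proved that a wide DIP trained by a damped inertial system reaches zero loss. Their recovery bound assumes restricted injectivity and does not describe what the network puts in $\ker A$. This leaves a basic question: *can the two damping parameters, with no penalty added, change the signal to which training converges?*

For linear least squares started at rest they cannot, since the limit is always the solution nearest to the initial point [5]. One would expect the same of a very wide network. We show that the dampings do matter, and that they can either improve or ruin the reconstruction.

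### 1.2 Problem statement

We use the two-layer network of [1], with a fixed unit input $u$:
$$
x(\theta)=\frac1{\sqrt k}V\phi(Wu)=\frac1{\sqrt k}\sum_{i=1}^k\phi(z_i)v_i .
$$
Here $z_i=W^iu$, and $v_i\in\mathbb R^n$ is the $i$-th column of $V$. The rows of $W$ move only along $u$, so we identify neuron $i$ with $\theta_i=(z_i,v_i)$.

Put $r=Ax(\theta)-y$ and $F(\theta)=\frac12\|r\|^2$. Training follows the system of [4],
$$
\ddot\theta+\alpha\dot\theta+\beta\frac{d}{dt}\nabla F(\theta)+\nabla F(\theta)=0. \tag{DIN}
$$
We consider the start *from rest*, $\dot\theta(0)=0$, used in [1], and the *gradient start*, $\dot\theta(0)=-\beta\nabla F(\theta(0))$. The pair $(A,y)$ is fixed and $k\to\infty$.

### 1.3 General notations

We write $\vartheta_i=\theta_i(0)$, $r_0=r(0)$, $x(t)=x(\theta(t))$ and $\epsilon=k^{-1/2}$. The average over the $k$ neurons is $\mathbb E_k$. Unless stated otherwise, $\mathbb E$ is the expectation over a standard Gaussian $\vartheta=(z,v)\in\mathbb R\times\mathbb R^n$. Set
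$$
C_\phi^2=\mathbb E\phi(z)^2,\qquad C_{\phi'}^2=\mathbb E\phi'(z)^2,\qquad K_*=(C_\phi^2+C_{\phi'}^2)AA^\top .
$$
We choose orthonormal coordinates in $\mathbb R^m$ in which $K_*$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_m>0$. The orthogonal projector onto $\ker A$ is $\Pi$, and $\operatorname{sym}M=(M+M^\top)/2$.

### 1.4 Contributions

Theorem 3.2 gives the position of every neuron after training, in a regime where neurons travel a distance of order one. It also gives the limiting law of the reconstruction. Boundedness and convergence of the trajectory are part of its conclusion.

Theorem 3.3 shows that a single threshold $\beta_c$, independent of the data, separates minimum-norm selection from divergence.

Theorem 4.1 proves minimum-norm selection for Nesterov's algorithm without sending the step size to zero.

## 2 Prior Work

**Lazy training and the DIP.** The guarantees of [1, 2] belong to the lazy regime [6, 7], where the Jacobian stays close to its initial value. Acceleration results for wide networks, such as [9, 10], also keep the weights near their initialization. The error caused by a random initial output is studied in [8], where it is removed by changing the initialization. Here the optimizer removes it.

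**Implicit bias of momentum.** The closest work we know is that of Papazov, Pesme and Flammarion [11] on the heavy-ball flow for diagonal linear networks. Assuming a bounded trajectory, they describe the limit through an integral along the training path, and they determine the direction of the effect when inertia is small. Ghosh et al. [12] derive a regularized loss that describes momentum on finite time intervals. Neither work treats Hessian damping. Our formula depends only on the initialization and holds where inertia is strong.

Inertial systems are also known to select small-norm solutions when a Tikhonov term or weight decay is added [13, 14]. We add neither.

**Drift along minimizers.** That transverse oscillations exert a force along a constraint manifold is a classical idea in mechanics [15, 16]. Related drifts toward flat minima arise from label noise [17] and from oscillating step-size rules [18]. Our mechanism is of this kind. Under Hessian damping, however, the force acts only briefly, and its total impulse can have either sign.

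## 3 Continuous-time Setting

We work under the following assumptions.

> **A-1.** $\phi\in\mathcal C^3(\mathbb R)$ is positive, and $\phi',\phi'',\phi'''$ are bounded.
>
> **A-2.** The entries of $W(0)$ and $V(0)$ are independent standard Gaussians.
>
> **A-3.** $\beta>0$ is fixed, and $0\le\alpha=\alpha_k\le k^{-1/2}$.

The sigmoid and the softplus $\phi(z)=\log(1+e^z)$ satisfy A-1.

### 3.1 Well-Posedness

With $q=\dot\theta+\beta\nabla F(\theta)$, the system becomes
$$
\dot\theta=q-\beta\nabla F,\qquad \dot q=-\alpha q-(1-\alpha\beta)\nabla F,\qquad q(0)=\chi\nabla F(\theta(0)). \tag{1}
$$
Here $\chi=\beta$ for the start from rest, and $\chi=0$ for the gradient start.

**Proposition 3.1.** *System (1) has a unique global solution.*

*Proof.* This is the energy argument of [4]. The vector field is locally Lipschitz, and $(1+\alpha\beta)F+\frac12\|q\|^2$ has derivative $-\alpha\|\dot\theta\|^2-\beta\|\nabla F\|^2$. Hence $q$ is bounded and $\nabla F$ is square integrable in time, which excludes blow-up of $\theta$ in finite time. ∎

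### 3.2 Convergence and Selection Guarantees

Given $r_0\in\mathbb R^m$, consider the exponentially stable linear system
$$
\dot{\bar r}=K_*\bar P,\qquad \dot{\bar Y}=-\bar r,\qquad \bar P=\bar Y-\beta\bar r,\qquad (\bar r,\bar Y)(0)=(r_0,\chi r_0), \tag{2}
$$
and set
$$
S(r_0)=\int_0^\infty\bar Y\bar P^\top dt,\qquad M(r_0)=A^\top S(r_0)A .
$$
For any $M\in\mathbb R^{n\times n}$, define
$$
B_M(z,v)=\Big(\phi\phi'(z)\operatorname{tr}M+\phi'\phi''(z)\langle v,Mv\rangle,\ \ \phi'(z)^2Mv\Big),
$$
$$
T_M(\vartheta)=\vartheta-B_M(\vartheta)=:(z_M,v_M),\qquad \rho(M)=\big(\mathbb E\,\phi(z_M)^2\big)^{1/2}.
$$
The field $B_M$ is linear in $M$, and $\rho(0)=C_\phi$. Finally, we measure time by the clock
$$
\gamma_k(t)=\frac1k\int_0^te^{-\alpha\tau}d\tau,\qquad\text{so that}\qquad\gamma_k(\infty)=\frac1{k\alpha}.
$$

**Theorem 3.2.** *Assume A-1 to A-3, take either start, and fix $\Gamma>0$.*

*(i) With probability tending to one, for all $t\ge\log^2k$ such that $\gamma_k(t)\le\Gamma$,*
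$$
\|r(t)\|\le k^{-1/4},\qquad \max_i\big\|\theta_i(t)-\vartheta_i+\gamma_k(t)B_{M(r_0)}(\vartheta_i)\big\|\le k^{-1/4}.
$$

*(ii) If $k\alpha\ge1/\Gamma$, then with probability tending to one $\theta(t)$ converges to a point of zero loss.*

*(iii) Let $t_k\in[\log^2k,\infty]$ be deterministic, with $\gamma_k(t_k)\to\gamma<\infty$. Then $x(t_k)$ converges in law to*
$$
x_\gamma=A^+y+\rho_\gamma\,\Pi\xi,\qquad \rho_\gamma=\rho\big(\gamma M(r_*)\big), \tag{3}
$$
*where $r_*\sim\mathcal N(-y,C_\phi^2AA^\top)$ and $\xi\sim\mathcal N(0,I_n)$ are independent.*

In particular, if $\alpha=1/(\gamma k)$, the fully trained reconstruction converges in law to $x_\gamma$. The next result describes $x_\gamma$ as the viscous damping decreases.

**Theorem 3.3.** *For the start from rest, the following holds.*

*(i) The matrix $S$ has entries*
$$
S_{jl}(r_0)=\frac{\beta\lambda_j\big(2-\beta^2(\lambda_j+\lambda_l)\big)}{(\lambda_j-\lambda_l)^2+2\beta^2\lambda_j\lambda_l(\lambda_j+\lambda_l)}\;r_{0,j}\,r_{0,l}. \tag{4}
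$$

*(ii) There is a number $\beta_c$, depending only on the $\lambda_j$, such that for every $r_0$ with no zero coordinate,*
$$
\operatorname{sym}M(r_0)\succeq0\iff\beta\le\beta_c .
$$
*If $\Lambda$ is the sum of the distinct eigenvalues of $K_*$, then $\Lambda^{-1/2}\le\beta_c\le\lambda_1^{-1/2}$.*

*(iii) Let $\phi$ be the softplus. Almost surely, as $\gamma\to\infty$:*

- *If $\beta<\beta_c$, then $\rho_\gamma$ decreases strictly from $C_\phi$ to zero, and*
$$
x_\gamma\to A^+y,\qquad \log\rho_\gamma\sim-\tfrac1{16}\log^2\gamma. \tag{5}
$$
- *If $\beta>\beta_c$, then $\rho_\gamma/\gamma$ has a finite positive limit, and $\|x_\gamma\|\to\infty$.*

*For the gradient start and the softplus, the first alternative holds for every $\beta>0$.*

### 3.3 Discussion and consequences

**Signal recovery.** By (3), the mean square error of $x_\gamma$ given $r_*$ is
$$
\|A^+y-\bar x\|^2+(n-m)\rho_\gamma^2 .
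$$
The proof of (3) also shows that runs reaching zero loss with $\|\theta-\theta(0)\|=o(\sqrt k)$, as in [1, 2], end with amplitude $C_\phi$. For the softplus and $\beta<\beta_c$, inertia therefore improves on lazy training for every signal and every $\gamma>0$. The improvement occurs at times of order $k$, although the loss is already negligible at time $\log^2k$.

**Role of $\beta$.** Suppose $AA^\top=I$, as in inpainting, and put $\lambda=C_\phi^2+C_{\phi'}^2$. Then
$$
\beta_c=\lambda^{-1/2},\qquad M(r_0)=\frac{1-\beta^2\lambda}{2\beta\lambda^2}\,A^\top r_0r_0^\top A .
$$
Let $J$ be the Jacobian of $x(\theta)$. For symmetric $M$ we have $B_M(\theta_i)=k\nabla_{\theta_i}\frac12\operatorname{tr}(MJJ^\top)$. To leading order, the whole training run thus moves the neurons by one gradient step, of step size $1/\alpha$, on a weighted trace of the tangent kernel. This is a descent step on $\|J^\top A^\top r_0\|^2$ below $\beta_c$, and an ascent step above it.

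The value of $\beta$ prescribed in [1] tends to $1/(2\sqrt{\lambda_m})$, which is supercritical whenever $A$ has condition number greater than $2$. This does not conflict with [1], where $\alpha$ stays of order one. It shows that the start from rest, a harmless normalization there, matters once $\alpha$ is lowered.

**Sigmoid activation.** Let $\operatorname{sym}M\succeq0$ and $\operatorname{tr}M>0$, and put $\omega=\langle v,Mv\rangle/\operatorname{tr}M$. For the sigmoid, the first component of $B_M$ equals
$$
\operatorname{tr}M\cdot\phi\phi'\,\big(1+\omega(1-\phi)(1-2\phi)\big).
$$
It is positive unless $z>0$ and $\omega\ge8$. Since $\omega$ is a convex combination of squared standard Gaussians, $\mathbb E\omega^4\le105$. Hence for $\beta<\beta_c$ we get $\limsup_\gamma\rho_\gamma^2\le105/8192<0.013$, whereas $C_\phi^2\ge1/4$.

**Scope.** The width tends to infinity before $\gamma$ does, and we do not track how the required width depends on $A$. The effect concerns $\ker A$ and does not reduce the measurement noise contained in $A^+y$. In [1] the entries of $V(0)$ are bounded. The proofs of Theorem 3.2(i) and (ii) apply unchanged to i.i.d. bounded symmetric entries of unit variance, but (3) uses Gaussianity.

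### 3.4 Proofs

#### 3.4.1 Proof of Theorem 3.2

We first split the momentum of each neuron into a part that fits the data and a remainder. Let
$$
\psi(z,v)=\phi(z)Av,\qquad G=D\psi=[\,\phi'Av,\ \phi A\,],\qquad H[Y]=\nabla^2\langle\psi,Y\rangle .
$$
Explicitly,
$$
H[Y](a,h)=\big(\phi''\langle Av,Y\rangle a+\phi'\langle A^\top Y,h\rangle,\ \phi'aA^\top Y\big),\qquad G^\top P=\big(\phi'\langle Av,P\rangle,\ \phi A^\top P\big).
$$
Therefore
$$
H[Y]\,G^\top P=B_{A^\top YP^\top A}. \tag{6}
$$

Write $G_i,H_i$ for the values at $\theta_i(t)$, so that $\nabla_{\theta_i}F=\epsilon G_i^\top r$. Define $Y$, $P$ and $p_i$ by
$$
\dot Y=-\alpha Y-(1-\alpha\beta)r,\quad Y(0)=\chi r_0,\qquad P=Y-\beta r,\qquad q_i=\epsilon G_i^\top Y+\epsilon^2e^{-\alpha t}p_i .
$$
Then $p_i(0)=0$, and substitution in (1) gives the exact equations
$$
\dot\theta_i=\epsilon G_i^\top P+\dot\gamma_k\,p_i,\qquad \dot p_i=-e^{\alpha t}H_i[Y]G_i^\top P-\epsilon H_i[Y]p_i . \tag{7}
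$$
With $K=\mathbb E_k[G_iG_i^\top]$, it follows that $\dot r=KP+\epsilon e^{-\alpha t}\mathbb E_k[G_ip_i]$. Since $\alpha\le\epsilon$, the vector $w=(r,Y)$ satisfies
$$
\|\dot w-L(K)w\|\le C\epsilon\|w\|+b, \tag{8}
$$
where
$$
L(K)=\begin{pmatrix}-\beta K&K\\-I&0\end{pmatrix},\qquad b=\epsilon e^{-\alpha t}\big\|\mathbb E_k[G_ip_i]\big\| .
$$
An eigenvalue $\lambda$ of $K$ contributes the factor $X^2+\beta\lambda X+\lambda$ to the characteristic polynomial of $L(K)$. Thus $L(K)$ is stable whenever $K\succ0$.

Fix $R>0$ and put $R'=\max_{\|r\|\le R}\|M(r)\|$. Let $\bar K(M)=\mathbb E[(GG^\top)(T_M\vartheta)]$, and note that $\bar K(0)=K_*$.

**Lemma 3.4.** *With probability tending to one, $\max_i\|\vartheta_i\|\le\log k$ and $\mathbb E_ke^{\|\vartheta_i\|}\le2\,\mathbb Ee^{\|\vartheta\|}$, and the quantities*
$$
\mathbb E_k\big[G(T_{\gamma M}\vartheta_i)B_M(\vartheta_i)\big],\qquad \mathbb E_k\big[(GG^\top)(T_{\gamma M}\vartheta_i)\big]-\bar K(\gamma M),\qquad \mathbb E_k\big[\phi(z_{\gamma M}(\vartheta_i))^2\big]-\rho(\gamma M)^2
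$$
*have norm at most $k^{-2/5}$ for all $\gamma\in[0,\Gamma]$ and $\|M\|\le R'$.*

*Proof.* The first two bounds follow from Gaussian tails and the law of large numbers.

The reflection $\iota(z,v)=(z,-v)$ commutes with $B_M$ and $T_M$, and $\psi\circ\iota=-\psi$. So $G(T_{\gamma M}\vartheta)B_M(\vartheta)$ is odd under $\iota$ and has mean zero. Each of the three quantities is therefore a centered i.i.d. average $\Delta(\gamma,M)$.

The summands and their first derivatives in $(\gamma,M)$ are bounded by a polynomial in $\|\vartheta\|$. By the Marcinkiewicz–Zygmund inequality, $\Delta$ and these derivatives have $a$-th moments $O(k^{-a/2})$ for each $a\ge2$, uniformly on the parameter set. Integrate over that set and use the embedding $W^{1,a}\subset L^\infty$ for $a>n^2+1$. This shows that $\sup\|\Delta\|$ has $a$-th moment $O(k^{-a/2})$, and Markov's inequality concludes. ∎

From now on we work on this event, intersected with $\{\|r_0\|\le R\}$, and take $k$ large. Positive constants $C,c$ may depend on $A,y,\phi,\beta,\Gamma,R$, but not on $k,\alpha,i,t$. We write $N_i$ for any bound of the form $C(1+\|\vartheta_i\|)^C$, and $\ell$ for any bound of the form $C\log^Ck$. Thus $N_i\le\ell$ and $\mathbb E_kN_i\le C$.

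We need the standard stability estimate for slowly varying systems.

**Lemma 3.5.** *Suppose that (8) holds on $[t_1,t]$, with $cI\preceq K\preceq CI$ and $\|\dot K\|\le C\epsilon$. Then, with new constants,*
$$
\|w(t)\|\le Ce^{-c(t-t_1)}\|w(t_1)\|+C\int_{t_1}^te^{-c(t-\tau)}b(\tau)\,d\tau .
$$

*Proof.* The solution $\mathcal P(K)$ of $L^\top\mathcal P+\mathcal PL=-I$ is smooth in $K$ and uniformly positive definite on this compact set of matrices. The function $U=\langle\mathcal P(K)w,w\rangle$ satisfies
$$
\dot U\le-(1-C\epsilon)\|w\|^2+Cb\|w\|\le-2cU+Cb\sqrt U .
$$
Integrating the resulting inequality for $\sqrt U$ gives the claim. ∎

Set $t_1=\log^2k$, $\delta=k^{-1/3}$, and
$$
\bar p_i=-B_{M(r_0)}(\vartheta_i),\qquad \bar\theta_i(t)=\vartheta_i+\gamma_k(t)\bar p_i,\qquad d_i=\|\theta_i-\bar\theta_i\|+\|p_i-\bar p_i\| .
$$
The next lemma says that fitting the data leaves each neuron almost in place, with velocity remainder $\bar p_i/k$.

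**Lemma 3.6.** *We have $\|w(t_1)\|\le\delta$ and $\max_id_i(t_1)\le\delta$.*

*Proof.* Let $\bar w=(\bar r,\bar Y)=e^{tL(K_*)}w(0)$, so that $\|\bar w\|\le Ce^{-ct}$. Consider the largest interval $[0,T]\subset[0,t_1]$ on which
$$
\|w-\bar w\|\le1,\qquad \max_i\|\theta_i-\vartheta_i\|\le1,\qquad \max_i\|p_i\|\le\sqrt k .
$$
There, (7) gives $\|\dot\theta_i\|\le\epsilon\ell$ and $\|\dot p_i\|\le\ell$. Hence $\|\theta_i-\vartheta_i\|\le\epsilon\ell$, $\|p_i\|\le\ell$ and $b\le\epsilon\ell$.

Lemma 3.4 at $\gamma=0$ now gives $\|K-K_*\|\le2k^{-2/5}$. By (8) and Duhamel's formula for $L(K_*)$, we get $\|w-\bar w\|\le Ck^{-2/5}$. The three defining inequalities are strict, so $T=t_1$.

Next integrate the equation for $p_i$. Its last term contributes at most $\epsilon\ell$. In its first term, replace $e^{\alpha t},\theta_i,w$ by $1,\vartheta_i,\bar w$, and extend the integral to infinity. The total error is at most $\ell k^{-2/5}$, and by (6) the resulting integral is $\bar p_i$. Since $\gamma_k(t_1)\le t_1/k$ and $\|\bar w(t_1)\|\le Ce^{-ct_1}$, both claims follow. ∎

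After time $t_1$, straight-line motion nearly preserves the fit, because of the symmetry used in Lemma 3.4. We show that the neurons do follow these lines.

**Lemma 3.7.** *Let $\sigma(t)=\int_{t_1}^t\big(\epsilon\|w\|+e^{\alpha\tau}\|w\|^2\big)d\tau$. For all $t\ge t_1$ with $\gamma_k(t)\le\Gamma$,*
$$
\sigma(t)\le C\delta,\qquad d_i(t)\le N_i\delta,\qquad \|w(t)\|\le C\delta\big(e^{-c(t-t_1)}+\epsilon e^{-\alpha t}\big).
$$

*Proof.* Consider the largest interval starting at $t_1$ on which $\gamma_k\le\Gamma$ and
$$
\max_id_i\le1,\qquad \|w\|\le1,\qquad \sigma\le k^{-1/4}. \tag{9}
$$
There $\|\theta_i\|+\|p_i\|\le N_i$, so (7) gives
$$
\|\dot p_i\|\le N_i\dot\sigma,\qquad \Big\|\frac d{dt}(\theta_i-\bar\theta_i)\Big\|\le N_i\dot\sigma+\dot\gamma_k\|p_i-\bar p_i\| .
$$
Integrating these in turn and using Lemma 3.6, we obtain
$$
d_i\le N_i(\sigma+\delta). \tag{10}
$$
Compare $G_ip_i$ with $G(\bar\theta_i)\bar p_i$, and $G_iG_i^\top$ with $(GG^\top)(\bar\theta_i)$. Lemma 3.4 then yields
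$$
b\le C\epsilon e^{-\alpha t}(\sigma+\delta),\qquad \big\|K-\bar K\big(\gamma_kM(r_0)\big)\big\|\le C(\sigma+\delta). \tag{11}
$$
The continuous function $\bar K$ satisfies $\bar K(M)\succeq\rho(M)^2AA^\top\succ0$, because $\phi>0$. By compactness and (9), $cI\preceq K\preceq CI$. Also $\|\dot K\|\le C\epsilon$ by (7).

We can therefore apply Lemma 3.5. Since $\sigma$ is nondecreasing and $\alpha\le c/2$, it gives
$$
\|w(t)\|\le C\delta e^{-c(t-t_1)}+C\epsilon e^{-\alpha t}\big(\sigma(t)+\delta\big). \tag{12}
$$
Insert (12) in the definition of $\sigma$, and use $\epsilon^2e^{-\alpha t}=\dot\gamma_k$, $e^{\alpha t_1}\le2$ and $\sigma+\delta\le1$. We get
$$
\dot\sigma\le C\delta e^{-c(t-t_1)}+C\dot\gamma_k\,(\sigma+\delta). \tag{13}
$$
As $\gamma_k\le\Gamma$, Grönwall's lemma gives $\sigma\le C\delta$. The other two bounds follow from (10) and (12). They make all inequalities in (9) strict, so the interval can end only when $\gamma_k$ reaches $\Gamma$. ∎

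*Proof of Theorem 3.2.* By the central limit theorem, $r_0$ converges in law to $r_*$. The restriction $\|r_0\|\le R$ thus costs arbitrarily little probability when $R$ is large.

(i) This follows from Lemma 3.7, since $\ell\delta\le k^{-1/4}$.

(ii) Here $\gamma_k\le\Gamma$ at all times. By (7), $\int_{t_1}^\infty\|\dot\theta_i\|\le N_i(\sigma(\infty)+\Gamma)<\infty$, so $\theta$ converges. Since $\alpha>0$, Lemma 3.7 also gives $r\to0$.

(iii) Take $\Gamma>\gamma$. We have $x(t)=A^+(y+r(t))+\Pi x(t)$. The gradient of $F$ in $v_i$ is orthogonal to $\ker A$, so $\Pi v_i$ is constant in time, and
$$
\Pi x(t)=\epsilon\sum_i\phi(z_i(t))\,\Pi v_i(0).
$$
The variables $(z_i,(I-\Pi)v_i)_i$ obey a closed system. By A-2, their initial values are independent of $(\Pi v_i(0))_i$. Conditionally on these initial values, $\Pi x(t_k)$ is therefore centered Gaussian with covariance $\mathbb E_k[\phi(z_i(t_k))^2]\,\Pi$. For $t_k=\infty$ this holds on the event of convergence, which is determined by the same initial values.

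By (i) and Lemma 3.4, the scalar factor differs from $\rho(\gamma_k(t_k)M(r_0))^2$ by a term tending to zero in probability. Also $r(t_k)\to0$ in probability. Continuity of $\rho$ and $M$ gives (3). ∎

#### 3.4.2 Proof of Theorem 3.3

**(i)** The coordinates of (2) decouple, so we may take $r_0=\mathbf 1$, the vector of ones. For fixed $j,l$, put
$$
\Sigma=\lambda_j+\lambda_l,\qquad \eta=\int_0^\infty\bar r_j\bar r_l\,dt-\beta,\qquad n_{jl}=\int_0^\infty\bar Y_j\bar r_l\,dt .
$$
Integrating the derivatives of $\bar Y_j\bar r_l$, $\bar Y_j\bar Y_l$ and $\bar r_j\bar r_l$ gives, respectively,
$$
\lambda_lS_{jl}=\eta,\qquad n_{jl}+n_{lj}=\beta^2,\qquad \lambda_jn_{jl}+\lambda_ln_{lj}-\beta\Sigma(\eta+\beta)=-1 .
$$
By symmetry, $\lambda_jS_{lj}=\eta$ as well. From $\bar P=\bar Y-\beta\bar r$ we have $S_{jl}-S_{lj}=-\beta(n_{jl}-n_{lj})$. Eliminating $n_{jl}$ and $n_{lj}$ leaves
$$
\eta\left(\frac{(\lambda_j-\lambda_l)^2}{2\beta\lambda_j\lambda_l}+\beta\Sigma\right)=1-\frac{\beta^2\Sigma}2 ,
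$$
which is (4).

**(ii)** Write $\tau=\beta^2$. By (4), $\operatorname{sym}S(r_0)=\frac\beta2\operatorname{diag}(r_0)\,Q(\tau)\operatorname{diag}(r_0)$, where
$$
Q_{jl}(\tau)=\frac{\Sigma(2-\tau\Sigma)}{D},\qquad D=(\lambda_j-\lambda_l)^2+2\tau\lambda_j\lambda_l\Sigma .
$$
Since $A$ is onto, $\operatorname{sym}M(r_0)\succeq0$ is equivalent to $Q\succeq0$. The diagonal entries are $Q_{jj}=(1-\tau\lambda_j)/(\tau\lambda_j^2)$, so $Q\succeq0$ forces $\beta\le\lambda_1^{-1/2}$.

*Positivity persists when $\beta$ decreases.* Let $\mathcal H_{jl}=2\lambda_j\lambda_l/\Sigma$. This matrix is positive semidefinite, being the Gram matrix of the functions $\sqrt2\lambda_je^{-\lambda_jt}$ in $L^2(0,\infty)$. Direct computation gives
$$
1+\mathcal H_{jl}Q_{jl}=\frac{\Sigma^2}D,\qquad \frac{dQ_{jl}}{d\tau}=-\frac{\Sigma^4}{D^2}.
$$
With $\circ$ the entrywise product, $Q$ thus solves the Riccati equation
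$$
-\frac{dQ}{d\tau}=(\mathbf 1\mathbf 1^\top+\mathcal H\circ Q)\circ(\mathbf 1\mathbf 1^\top+\mathcal H\circ Q). \tag{14}
$$
By Schur's product theorem, the right side is positive semidefinite whenever $Q$ is. Suppose $Q(\tau_0)\succeq0$. The Euler polygons of (14), run toward smaller $\tau$, stay in the positive semidefinite cone. They converge to $Q$ on compact subintervals of $(0,\tau_0]$, so $Q\succeq0$ on all of $(0,\tau_0]$.

*Positivity holds for $\beta\le\Lambda^{-1/2}$.* Take $r_0=\mathbf 1$, $a\in\mathbb R^m$ and $f=\langle a,\bar Y\rangle$. Since $\bar P=\bar Y+\beta\dot{\bar Y}$,
$$
\langle a,Sa\rangle=\int_0^\infty f(f+\beta\dot f)\,dt=\|f\|_{L^2}^2-\frac\beta2f(0)^2 . \tag{15}
$$
The function $f$ lies in the kernel $\mathcal V$ of $\prod_\lambda(\partial^2+\beta\lambda\partial+\lambda)$, where the product runs over the distinct eigenvalues. The elements of $\mathcal V$ decay exponentially, and differentiation $\partial$ acts on $\mathcal V$ with trace $-\beta\Lambda$. For an $L^2$-orthonormal basis $(e_h)$ of $\mathcal V$,
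$$
\sum_he_h(0)^2=-2\sum_h\langle\partial e_h,e_h\rangle=2\beta\Lambda .
$$
Cauchy–Schwarz gives $f(0)^2\le2\beta\Lambda\|f\|_{L^2}^2$, a classical type of bound for exponential sums (see [19]). So (15) is nonnegative when $\beta^2\Lambda\le1$.

The set $\{\beta>0:Q\succeq0\}$ is closed in $(0,\infty)$. It is therefore an interval $(0,\beta_c]$ with the stated bounds.

**(iii)** Almost surely $r_*$ has no zero coordinate and $\Pi\xi\ne0$. Put $M=M(r_*)$. The softplus satisfies $0<\phi''\le\phi'\le\phi\le e^z$.

Let $\beta<\beta_c$. Then $\operatorname{sym}M\succeq0$, and $\operatorname{tr}M>0$ because every $Q_{jj}$ is positive. Hence $z_{\gamma M}$ decreases strictly in $\gamma$, and so does $\rho_\gamma$. With $g=\gamma\operatorname{tr}M$,
$$
z_{\gamma M}\le z-g\,\phi\phi'(z). \tag{16}
$$
For large $g$, put $z_*=-\frac12\log g+2\log\log g<0$ and distinguish three ranges.

- If $z\le z_*$, then $\phi(z_{\gamma M})\le1$. This range has probability $\exp\big(-(\frac18+o(1))\log^2g\big)$.
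- If $z_*\le z\le0$, then $\phi\phi'\ge e^{2z}/4$, so $z_{\gamma M}\le-\frac14\log^4g$.
- If $z\ge0$, then $\phi\ge\max(z,\log2)$ and $\phi'\ge\frac12$, so $z_{\gamma M}\le(1-g/2)\log2$.

Together these give $\rho_\gamma^2\le\exp\big(-(\frac18+o(1))\log^2\gamma\big)$.

Conversely, on the event $\{|z+\frac12\log\gamma|\le1,\ \|v\|\le1\}$ the displacement $z-z_{\gamma M}$ is bounded independently of $\gamma$. There $\phi(z_{\gamma M})^2\ge c/\gamma$. This event also has probability $\exp\big(-(\frac18+o(1))\log^2\gamma\big)$, which proves (5).

Now let $\beta>\beta_c$. Some $v$ has $\langle v,Mv\rangle<0$. Scaling $v$ shows that the first component $B_M^{z}$ of $B_M$ is negative on a nonempty open set. By dominated convergence,
$$
\rho_\gamma^2/\gamma^2\to\mathbb E\big[\max(-B_M^{z},0)^2\big]\in(0,\infty).
$$

Finally, for the gradient start $\bar Y(0)=0$, so the computation (15) gives $\operatorname{sym}S=\int_0^\infty\bar Y\bar Y^\top dt$. This matrix is positive semidefinite, and it is nonzero when $r_0\neq0$. The argument for $\beta<\beta_c$ then applies. ∎

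## 4 Discrete Setting

Write $f^t=\nabla F(\theta^t)$. Nesterov's method with step size $s$ and constant momentum $\mu$, expressed in the points where the gradient is evaluated, is
$$
q^{t+1}=\mu q^t-sf^t,\qquad \theta^{t+1}=\theta^t+\mu q^{t+1}-sf^t,\qquad q^0=0. \tag{17}
$$
Equivalently, with $\theta^{-1}=\theta^0$ and $f^{-1}=0$,
$$
\theta^{t+1}=\theta^t+\mu(\theta^t-\theta^{t-1})-\mu s(f^t-f^{t-1})-sf^t .
$$
This has the form of the update in [1], with constant coefficients and no line search. The gradient difference acts as a Hessian damping [20], and the convention $f^{-1}=0$ corresponds to the gradient start.

### 4.1 Convergence result

The counterpart of (2) is
$$
\bar Y^{t+1}=\bar Y^t-s\bar r^t,\qquad \bar P^t=\bar Y^{t+1}-s\bar r^t,\qquad \bar r^{t+1}=\bar r^t+K_*\bar P^t,
$$
with $(\bar r^0,\bar Y^0)=(r_0,0)$. In this section we set
$$
M(r_0)=A^\top\Big(\sum_{t\ge0}\bar Y^{t+1}(\bar P^t)^\top\Big)A,\qquad \gamma_k(t)=\frac1k\sum_{j=0}^{t-1}\mu^{j+2}.
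$$

**Theorem 4.1.** *Let $\phi$ be the softplus and assume A-2. Fix $0<s\le1/(5\lambda_1)$, and let $1-k^{-1/2}\le\mu\le1$. With the definitions above, all three conclusions of Theorem 3.2 hold for (17) at integer times. Almost surely, $\rho_\gamma$ decreases strictly from $C_\phi$ to zero and satisfies (5).*

One thus obtains $x_\gamma$ either by training to convergence with $\mu=1-1/(\gamma k)$, or by running $\lceil\gamma k\rceil$ iterations with $\mu=1$.

### 4.2 Proofs

For $w=(r,Y)$, the linear recursion has matrix
$$
L(K)=\begin{pmatrix}I-2sK&K\\-sI&I\end{pmatrix}.
$$
The block belonging to an eigenvalue $\lambda$ of $K$ has determinant $1-s\lambda$ and trace $2-2s\lambda$. Its spectral radius is below one exactly when $0<s\lambda<4/3$. In particular, the series defining $M(r_0)$ converges.

Unlike in continuous time, we need an upper bound on the kernel that keeps it in this range throughout the drift.

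**Lemma 4.2.** *Let $r_0\ne0$ and $M=M(r_0)$. Then $\operatorname{sym}M\succeq0$, $\operatorname{tr}M>0$, and $\bar K(\gamma M)\preceq\frac{25}4K_*$ for all $\gamma\ge0$.*

*Proof.* Put $a_t=A^\top\bar Y^t$ and $h_t=a_{t+1}-a_t$. Then $M=\sum_ta_{t+1}(a_{t+1}+h_t)^\top$. Since $a_0=0$ and $a_t\to0$, telescoping gives
$$
\operatorname{sym}M=\sum_ta_{t+1}a_{t+1}^\top+\frac12\sum_th_th_t^\top\succeq0 .
$$
The trace is positive because $a_1=-sA^\top r_0\ne0$. Moreover,
$$
\|M\|\le\sum_t\big(\|a_{t+1}\|^2+\|a_{t+1}\|\|h_t\|\big)\le\tfrac32\operatorname{tr}M .
$$

Inequality (16) applies, and convexity gives $\phi'(z_{\gamma M})(z-z_{\gamma M})\le\phi(z)$. Hence $\gamma\,\phi'(z_{\gamma M})\,\phi'(z)\operatorname{tr}M\le1$. For a unit vector $e\in\mathbb R^n$, it follows that
$$
\phi'(z_{\gamma M})\,|\langle e,v_{\gamma M}\rangle|\le\phi'(z)\Big(|\langle e,v\rangle|+\frac{|\langle e,Mv\rangle|}{\operatorname{tr}M}\Big).
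$$
The right side has $L^2$ norm at most $\frac52C_{\phi'}$. Also $\rho(\gamma M)\le C_\phi$. Since $GG^\top=A(\phi^2I+\phi'^2vv^\top)A^\top$, the bound on $\bar K$ follows. ∎

*Proof of Theorem 4.1.* Almost surely $r_0\ne0$. We keep the conventions of Section 3.4.1, with constants now also depending on $s$.

**Step 1: Decomposition.** Define $Y^0=0$ and
$$
Y^{t+1}=\mu Y^t-sr^t,\qquad P^t=\mu Y^{t+1}-sr^t,\qquad q_i^t=\epsilon G(\theta_i^t)^\top Y^t+\epsilon^2\mu^tp_i^t .
$$
Let $\Delta$ denote the forward difference in $t$. Let $\tilde H_i$ be the average of $H$ over the segment $[\theta_i^t,\theta_i^{t+1}]$. Substitution in (17) gives the exact counterpart of (7):
$$
\Delta\theta_i=\epsilon G_i^\top P^t+(\Delta\gamma_k)\,p_i^t,\qquad \Delta p_i=-\mu^{-t-1}\tilde H_i[Y^{t+1}]G_i^\top P^t-\epsilon\mu\,\tilde H_i[Y^{t+1}]p_i^t . \tag{18}
$$
Note that $\|Y^{t+1}\|+\|P^t\|\le C\|w^t\|$. Taylor's formula gives
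$$
\Delta r=KP^t+\epsilon\mu^{t+2}\,\mathbb E_k[G_ip_i^t]+\mathcal R^t,\qquad \|\mathcal R^t\|\le\epsilon\sum_iN_i\|\Delta\theta_i\|^2, \tag{19}
$$
provided $\|\theta_i^t\|\le N_i$ and $\|\Delta\theta_i\|\le1$.

We replace the continuity arguments of Lemmas 3.6 and 3.7 by induction. If the defining bounds of either lemma hold up to index $t$, then (18) gives $\|\Delta\theta_i\|\le\epsilon\ell$. So (19) is available for the step to $t+1$, and the estimates below recover the defining bounds at $t+1$.

**Step 2: Up to $t_1=\lceil\log^2k\rceil$.** Under the defining bounds of Lemma 3.6, (18) gives $\|\theta_i^t-\vartheta_i\|\le\epsilon\ell$ and $\|p_i^t\|\le\ell$. By (19) and Lemma 3.4,
$$
\|w^{t+1}-L(K_*)w^t\|\le Ck^{-2/5}.
$$
Since $L(K_*)$ is stable, $\|w-\bar w\|\le Ck^{-2/5}$. Sum the second equation in (18), replacing $\tilde H_i$ and $G_i$ by their values at $\vartheta_i$, $\mu$ by $1$, and $w$ by $\bar w$. By (6), $\|p_i^{t_1}-\bar p_i\|\le\ell k^{-2/5}$. The conclusions of Lemma 3.6 follow.

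**Step 3: After $t_1$.** Put
$$
\sigma_t=\sum_{j=t_1}^{t-1}\big(\epsilon\|w^j\|+\mu^{-j}\|w^j\|^2\big)
$$
and assume (9). Summing (18) gives (10), and hence (11) with $\mu^t$ in place of $e^{-\alpha t}$.

By Lemma 4.2, $s\bar K\preceq\frac54I$. Thus $cI\preceq sK\preceq1.3\,I$ for large $k$, which lies inside the stability range. Also $\|\Delta K\|\le C\epsilon$ and $\|\mathcal R^t\|\le C\epsilon\|w^t\|^2+C\epsilon^3\mu^{2t}$. Therefore
$$
\|w^{t+1}-L(K)w^t\|\le C\epsilon\|w^t\|+C\epsilon\mu^t(\sigma_t+\delta).
$$

Let $\mathcal P(K)$ solve $\mathcal P-L^\top\mathcal PL=I$. In the norm defined by $\mathcal P(K)$, the matrix $L(K)$ is a uniform contraction. This norm changes by a factor $1+O(\epsilon)$ from one step to the next. We obtain the counterparts of (12) and (13):
$$
\|w^t\|\le C\delta e^{-c(t-t_1)}+C\epsilon\mu^t(\sigma_t+\delta),\qquad \Delta\sigma\le C\delta e^{-c(t-t_1)}+C(\Delta\gamma_k)(\sigma_t+\delta).
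$$
The discrete Grönwall lemma gives $\sigma_t\le C\delta$ while $\gamma_k(t)\le\Gamma$. This closes the induction and gives the conclusions of Lemma 3.7.

**Step 4: The signal.** Iteration (17) leaves $\Pi v_i$ unchanged, and the remaining variables obey a closed recursion. The deduction of Theorem 3.2 from Lemma 3.7 therefore applies. Finally, the proof of (5) and of strict monotonicity used only $\operatorname{sym}M\succeq0$ and $\operatorname{tr}M>0$, which Lemma 4.2 provides. ∎
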